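# A CUBE-ROOT LAW FOR GATED REGULARIZATION IN OFFLINE REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gated regularization weakens the Kullback–Leibler (KL) penalty toward the behavioral policy wherever that policy is close to uniform. With an exact model, the resulting policy is never worse than the behavioral one. This paper determines how much worse it can be on average when learned from $n$ samples, and which gates keep this harm small. With positive weights of order $\beta$ and covering data, the harm in any finite Markov decision process is $O(n^{-2}\beta^{-3})$, and we find the exact constant. The best earlier bounds we know of give order $n^{-1}\beta^{-1}$. For one decision with binary outcomes, the harm is zero under uniform behavior. Otherwise, the smallest weight that meets a tolerance is asymptotically proportional to the cube root of a $\chi^2$-divergence between the uniform and behavioral policies. A gate retains the $n^{-2}$ rate if and only if it dominates a multiple of this cube root. The entropy gate does not, and its harm is at least of order $1/n$. With two consecutive decisions, no gate retains the rate.

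## 1 INTRODUCTION

Offline reinforcement learning uses logged data to improve on the policy that produced them. A standard precaution is to penalize the divergence of the learned policy from this behavioral policy (Wu et al., 2019). Anonymous (2026) proposes to multiply the penalty at each state by a *gate*, a function of the behavioral action distribution that is zero at the uniform distribution and one at deterministic ones. The suggested gate is one minus the normalized entropy.

That work proves that the gated value lies above the behavioral value. The proof uses the exact model and holds for every gate, so it gives no reason to prefer one gate to another. The penalty is needed because the model is estimated, and then the learned policy can fall below the behavioral one. We therefore ask:

> *How far can the gate be opened before the learned policy becomes worse, on average, than the policy that collected the data?*

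The answer comes from a second-order effect. Estimation noise is nearly centered, so its first-order effect on the policy averages out. At weight $\beta$, what remains is a drift of size $1/(n\beta^2)$. A true advantage $\alpha$ moves the policy by about $\alpha/\beta$. The drift therefore wins only if $\alpha\lesssim1/(n\beta)$, and it then costs at most order $n^{-2}\beta^{-3}$. For a single decision with binary outcomes, the drift points toward the uniform policy. This explains why a gate may vanish there, and it determines how quickly the gate must close elsewhere.

**Related Literature.** Three lines of work are closest.

**Safe Policy Improvement.** Laroche et al. (2019), Kumar et al. (2020), and Cheng et al. (2022) bound the loss against the behavioral policy with an error term of order $n^{-1/2}$. Huang et al. (2024) obtain a statistical term of order $1/(n\beta)$ under $\chi^2$-regularization.

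**Fast Rates under Regularization.** Suboptimality for the KL-regularized objective is of order $1/(n\beta)$ in bandits (Zhao et al., 2025; Ji et al., 2026) and in sequential problems (Hao et al., 2026; Liu, 2026a,b). In particular, Liu (2026a) gives a sharp analysis of the plug-in policy. Since the behavioral policy pays no penalty, these results also bound the harm by order $1/(n\beta)$. That rate is optimal for the regularized objective, but we show that the average harm is smaller by a factor $n\beta^2$. Several of these works give high-probability bounds under weaker coverage, and our results do not replace those guarantees.

**Overestimation and Adaptive Weights.** Maximizing noisy estimates inflates values (Smith & Winkler, 2006; van Hasselt, 2010). Fox et al. (2016) counter this with a temperature schedule, and Luo et al. (2025) learn state-dependent weights. Second-order expansions of out-of-sample performance are familiar in data-driven optimization (Gotoh et al., 2021), and Section 2 uses that technique. Comparing gates additionally needs estimates that stay accurate as the behavioral policy approaches uniformity and the weight approaches zero.

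**Contribution.**

- We prove the $O(n^{-2}\beta^{-3})$ bound for positive state-dependent weights and compute the exact constant (Theorem 2.1 and Corollary 2.1).
- For a single decision, we find the smallest sufficient weight and characterize the gates that retain the $n^{-2}$ rate (Theorems 3.1 and 3.2, Corollary 3.1).
- For decision trees, we give the constant in closed form. We also show that gating can create harm where the ungated method has none (Theorem 4.1 and Proposition 4.1).

**Notation.** We write $\|\cdot\|$ for the maximum norm and $h_s=h(s,\cdot)$. The uniform distribution is $u$, and $\chi^2(u\|p)=\sum_a(u_a-p_a)^2/p_a$. Variance and covariance over an action drawn from $p$ are $\operatorname{Var}_p$ and $\operatorname{Cov}_p$. Positive constants $c,C$ and those in $O(\cdot)$ may change between lines. Unless stated otherwise, they depend only on the numbers of states and actions, the discount factor, and the parameter $\rho$ below.

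**Structure.** Section 2 treats general models, Section 3 a single decision, and Section 4 consecutive decisions. Section 5 discusses limitations. Appendix A lists the standard results used, and Appendix B contains the proofs.

## 2 PROBLEM SETUP AND HARM

Consider a finite Markov decision process with states $\mathcal S$, initial state $s_0$, and known behavioral policy $b$. Let $\mathcal X$ be the set of pairs $x=(s,a)$ with $b(a|s)>0$. Playing $x$ yields a reward $R\in[0,1]$ with mean $r(x)$ and a next state $S'\sim P(\cdot|x)$. Rows of $P$ may sum to less than one, in which case the missing mass ends the episode with value zero. Either $\gamma<1$, or $\gamma=1$ and the transition graph is acyclic.

Let $d^\pi(x)=\sum_t\gamma^t\mathbb P_\pi(X_t=x)$, with state marginal $d^\pi(s)$. Let $Q_h^\pi$ be the unregularized action-value function of $\pi$ for a reward $h$. The behavioral advantage and the one-step variance are
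$$A(s,a)=r(s,a)+\gamma(PV^b)(s,a)-V^b(s),\qquad v(x)=\operatorname{Var}\big(R+\gamma V^b(S')\mid x\big).$$

**Assumption 2.1** (Covering Data). *For some $\rho\in(0,1)$, the data consist of at most $n/\rho$ transitions. Given the past and the current pair, each outcome has the law of that pair. For some vector $\eta$, the visit counts satisfy $\|N(x)-n\eta(x)\|_{L^4}\le\sqrt n/\rho$. All $\eta(x)$, $d^b(s)$, and $b(a|s)$ on $\mathcal X$ are at least $\rho$.*

For a suitable $\rho$, this holds for $n$ steps of an ergodic state-action chain, with $\eta$ its stationary distribution (Paulin, 2015). This is the setting of Anonymous (2026). It also holds for $n$ independent episodes of an acyclic model whose states are all reachable, with $\eta=d^b$.

### 2.1 The Learned Policy

**Definition 2.1** (Gate; Anonymous, 2026). *A gate is a map $\Phi$ from action distributions to $[0,1]$ that equals $0$ at $u$ and $1$ at point masses. With $k$ actions, the entropy gate is $\Phi_H(p)=\mathrm{KL}(p\|u)/\log k$.*

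The weight at $s$ is $\tau_s=\beta\phi_s$. The gated method takes $\phi_s=\Phi(b_s)$, and the ungated method takes $\phi_s=1$. With empirical means $\hat r$ and $\hat P$, define
$$\hat Q=\hat r+\gamma\hat P\hat V,\qquad \hat V(s)=\tau_s\log\sum_ab(a|s)e^{\hat Q(s,a)/\tau_s},\qquad \hat\pi(a|s)\propto b(a|s)e^{\hat Q(s,a)/\tau_s}.\tag{1}$$
We set $\hat Q=0$ at unvisited pairs and read the last two formulas as limits when $\tau_s=0$. This is the fixed point of the empirical gated Bellman operator, which gated Q-learning targets when the dataset is replayed.

**Definition 2.2** (Gain and Harm). *The gain is $G_n=\mathbb E[V^{\hat\pi}(s_0)]-V^b(s_0)$, where both values are true, unregularized returns. The harm over a family of environments is $\operatorname{harm}_n=\sup(-G_n)$.*

### 2.2 Bounds on the Harm

With $1_x$ the indicator reward of $x$, define
$$\Psi(\pi)=\sum_{x\in\mathcal X}\frac{v(x)}{\eta(x)}\sum_s\frac{d^\pi(s)}{\phi_s}\operatorname{Var}_{\pi_s}\!\big(Q^\pi_{1_x}(s,\cdot)\big).$$
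This measures how strongly noise separates the actions at the states visited by $\pi$. Holding $v$, $\eta$, and $\phi$ fixed, put
$$\psi(s,a)=\frac{\partial\Psi}{\partial\pi(a|s)}(b),\qquad \Lambda=\frac1{16}\sum_s\frac{\operatorname{Var}_{b_s}(\psi_s)}{\phi_s\,d^b(s)}.\tag{2}$$
Each $\psi_s$ matters only up to an additive constant.

**Theorem 2.1** (Second-Order Law). *Let Assumption 2.1 hold, with $\phi_s\in[\rho,1]$ and $\beta\in(0,1]$. Put $\omega=\beta\sqrt n$.*

*(a) $G_n\ge-C\min\{n^{-1/2},\,n^{-2}\beta^{-3}\}$.*

*(b) If $\omega\ge1$ and $\|A\|\ge C/(n\beta)$, then $G_n\ge0$.*

*(c) If $\omega\ge1$ and $A=h/(n\beta)$ with $\|h\|\le K$, then*
$$n^2\beta^3G_n=\sum_s\frac{d^b(s)}{\phi_s}\operatorname{Var}_{b_s}\!\Big(h_s+\frac{\psi_s}{4d^b(s)}\Big)-\Lambda+O_K\big(\beta+\omega^{-1}\big).$$
*The error term $\beta$ is absent if transitions are deterministic and the data are independent episodes.*

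The sum can be made to vanish by the choice of $h$. This gives the exact worst case in the model of Anonymous (2026).

**Corollary 2.1.** *Fix $\gamma<1$, a stochastic kernel $P$, a behavioral policy with an ergodic state-action chain, and $\phi_s\in(0,1]$. Let the data be one trajectory of length $n$, and take the harm over all deterministic rewards in $[0,1]$. If $\beta\to0$ and $n\beta^2\to\infty$, then*
$$n^2\beta^3\operatorname{harm}_n\to\max_{V\in\mathcal V}\Lambda_V.$$
*Here $\mathcal V=\{V:0\le V(s)-\gamma(PV)(s,a)\le1\text{ on }\mathcal X\}$, and $\Lambda_V$ is (2) with $v(x)=\gamma^2\operatorname{Var}(V(S')\mid x)$.*

## 3 THE CUBE-ROOT GATE

Theorem 2.1 keeps the factors $\phi_s$ away from zero, whereas a gate vanishes at $u$. We now study this degenerate regime for one decision.

There are $k\ge2$ actions. Action $a$ pays a Bernoulli reward with mean $\theta_a$ and ends the episode. The data are $n$ independent episodes from a behavioral policy $p\in\Delta_\rho=\{p:\min_ap_a\ge\rho\}$, where $\rho<1/k$. Write $\operatorname{harm}_n(p,\tau)$ for the harm at weight $\tau$ over all $\theta\in[0,1]^k$.

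**Theorem 3.1** (Harm of One Decision). *There are constants $n_0$ and $\omega_0$ such that the following hold for all $p\in\Delta_\rho$.*

*(a) $\operatorname{harm}_n(u,\tau)=0$ for every $n\ge1$ and $\tau\ge0$.*

*(b) For $n\ge n_0$ and $0<\tau\le1$, we have $\operatorname{harm}_n(p,\tau)\le C\chi^2(u\|p)/(n^2\tau^3)$.*

*(c) For $\omega_0/\sqrt n\le\tau\le1$,*
$$\operatorname{harm}_n(p,\tau)=\frac{k^2\,\chi^2(u\|p)}{256\,n^2\tau^3}\left(1+O\Big(\frac1{\tau\sqrt n}\Big)\right).$$

*(d) For fixed $p\ne u$ and $\omega_1<\infty$, we have $\liminf_n\inf_{0\le\tau\le\omega_1/\sqrt n}\sqrt n\operatorname{harm}_n(p,\tau)>0$.*

The error in (c) is relative, and it is uniform as $p\to u$. Inverting the formula gives the required amount of regularization.

**Corollary 3.1** (Cube-Root Law). *Fix $p\ne u$, and let the tolerance $\delta=\delta_n$ satisfy $n^2\delta\to\infty$ and $\sqrt n\,\delta\to0$. Then*
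$$\inf\{\tau\ge0:\operatorname{harm}_n(p,\tau)\le\delta\}=(1+o(1))\left(\frac{k^2}{256\,n^2\delta}\right)^{1/3}\chi^2(u\|p)^{1/3}.$$

The smallest weight thus factors into a global scale and a function of the behavioral policy alone. This is the form $\beta\Phi(p)$ that gated regularization assumes. The function, however, grows like $\|p-u\|^{2/3}$ near $u$, while the entropy gate grows like $\|p-u\|^2$.

**Theorem 3.2** (Characterization of Gates). *Fix $\beta\in(0,1]$. A gate $\Phi$ satisfies*
$$\limsup_{n\to\infty}\ n^2\sup_{p\in\Delta_\rho}\operatorname{harm}_n\big(p,\beta\Phi(p)\big)<\infty$$
*if and only if, for some $\kappa>0$, we have $\Phi(p)\ge\kappa\,\chi^2(u\|p)^{1/3}$ on $\Delta_\rho$. For the entropy gate and all large $n$,*
$$\sup_{p\in\Delta_\rho}\operatorname{harm}_n\big(p,\beta\Phi_H(p)\big)\ge\frac{c}{\beta n}.$$

**Closed-Form Gate.** On $\Delta_\rho$, the smallest gate with the $n^{-2}$ rate is therefore, up to a constant factor,
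$$\Phi_\star(p)=\min\Big\{1,\ \frac1{k^2}\sum_a\frac1{p_a}-1\Big\}^{1/3},$$
with $1/0=\infty$. It satisfies Definition 2.1, so the fixed-point and convergence results of Anonymous (2026) apply to it.

## 4 CONSECUTIVE DECISIONS

A *decision tree* is an acyclic model with $\gamma=1$ and deterministic transitions, in which each state is reached from $s_0$ by exactly one path. The pairs that end the episode are its *leaves*. They pay Bernoulli rewards, and all other pairs pay zero. The data are $n$ independent episodes, and the harm is taken over all leaf means. Let $k_s$ be the number of actions that $b$ supports at $s$, and put
$$\mu(s,a)=\frac1{\phi_s}+\sum_{s'\text{ below }(s,a)}\frac{k_{s'}-1}{\phi_{s'}}.$$

**Theorem 4.1** (Harm in Trees). *Fix a tree, a behavioral policy $b$, and $\phi_s\in(0,1]$. If $\beta\le1$ and $n\beta^2\to\infty$, then*
$$n^2\beta^3\operatorname{harm}_n\to\frac1{256}\sum_s\frac1{\phi_s\,d^b(s)}\operatorname{Var}_{b_s}\!\Big(\frac{\mu(s,\cdot)}{b(\cdot|s)}\Big).$$
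*If all $\phi_s=1$, then for every $n$ and $\beta>0$ the harm equals that of one decision among the leaves, with $p$ the behavioral distribution of the leaf.*

The limit vanishes exactly when $b(\cdot|s)\propto\mu(s,\cdot)$ at every state. At a final decision this means uniform behavior. At an earlier one, it means favoring actions that lead to more decisions or to more weakly regularized ones. A gate sees only $b_s$ and cannot detect this.

Three leaves suffice to show the consequence. At $s_0$, one action is a leaf and the other leads to a state $s_1$. Both actions of $s_1$ are leaves, and $b_{s_1}$ is uniform.

**Proposition 4.1** (Open Gates Cause Harm Upstream). *Fix $\beta\in(0,1]$ in this tree.*

*(a) Let $b_{s_0}=(1/3,2/3)$, with probability $1/3$ on the leaf. The ungated method has zero harm for every $n$. Every gate with $\tau=\beta\Phi(b_{s_0})>0$ has $\liminf_n n\operatorname{harm}_n\ge c/\tau$.*

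*(b) Let $b_{s_0}$ be uniform. The ungated method has harm $O(n^{-2}\beta^{-3})$. Every gate has $\liminf_n\sqrt n\operatorname{harm}_n\ge c$.*

The lower bounds use the classical maximization bias (van Hasselt, 2010). Together with Theorem 2.1, they show that the requirement $\Phi(u)=0$ must be dropped to keep the $n^{-2}$ rate in sequential problems. Any fixed positive floor on the gate restores that rate.

## 5 LIMITATIONS & CONCLUSION

**Limitations.** The harm is an average over datasets, and an individual dataset can do worse. The results assume covering data and a known behavioral policy, and the error constants are not optimized in the model size or horizon. We analyze the fixed point (1) and not a single pass of Q-learning. Section 3 relies on binary outcomes, for which equal means imply equal variances. For one decision with general outcomes and $\phi=1$, formula (2) gives $\Lambda=\frac1{16}\operatorname{Var}_p\big(v_a(1/p_a-2)\big)$. This can be positive at $p=u$ when $k\ge3$.

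**Conclusion.** With positive weights, behavior regularization has average harm $O(n^{-2}\beta^{-3})$. For one decision with binary outcomes, a gate can vanish at uniform behavior and keep this rate, provided it closes at least as fast as $\chi^2(u\|p)^{1/3}$. Across several decisions, a fully open gate can lose the rate by biasing earlier choices.

**Outlook.** It remains open whether debiasing the value passed upstream allows fully open gates at the $n^{-2}$ rate.

## A AUXILIARY RESULTS

**Performance Difference** (Kakade & Langford, 2002). For every policy supported on $\mathcal X$,
$$V^\pi(s_0)-V^b(s_0)=\langle d^\pi,A\rangle=\sum_sd^\pi(s)\langle\pi_s-b_s,A_s\rangle.\tag{3}$$

**Regularized Optimality** (Geist et al., 2019). In any model, the softmax policy of the regularized Bellman fixed point maximizes $\langle d^\pi,r\rangle-\sum_sd^\pi(s)\tau_s\mathrm{KL}(\pi_s\|b_s)$. The argument uses only monotonicity and convergence of the Bellman iteration, so it allows state-dependent weights.

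**Bernstein Polynomials** (DeVore & Lorentz, 1993, Chapter 10). Let $Z_m\sim\mathrm{Bin}(m,z)$, $v=z(1-z)$, and $B_mg(z)=\mathbb Eg(Z_m/m)$. For $m\ge1$,
$$(B_mg)'(z)=m\,\mathbb E\Big[g\Big(\frac{Z_{m-1}+1}m\Big)-g\Big(\frac{Z_{m-1}}m\Big)\Big]=\frac{\operatorname{Cov}(g(Z_m/m),Z_m)}{v},\tag{4}$$
where the last form needs $v>0$. Aramă's identity states that
$$B_mg(z)-B_{m+1}g(z)=\frac v{m(m+1)}\,\mathbb E\,g\Big[\frac im,\frac{i+1}{m+1},\frac{i+1}m\Big],\qquad i=Z_{m-1}.\tag{5}$$
The bracket is a second divided difference. For $g\in C^2$, it equals $g''/2$ at a point of $[i/m,(i+1)/m]$. Its modulus is also at most $m$ times the integral of $|g''|$ over that interval. The standard bound $v\max_i\mathbb P(Z_{m-1}=i)\le C/\sqrt m$ therefore gives
$$|B_mg(z)-B_{m+1}g(z)|\le Cm^{-3/2}\int_0^1|g''|.\tag{6}$$

**Efron–Stein Inequality** (Boucheron et al., 2013). A function $f$ of independent variables satisfies $\operatorname{Var}f\le\sum_i\mathbb E\operatorname{Var}(f\mid\text{all variables but the }i\text{th})$.

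We also use the Azuma–Hoeffding inequality and the Berry–Esseen theorem in their usual forms.

## B PROOFS

### B.1 Proofs of Section 2

*Proof of Theorem 2.1.* Write $\alpha=\|A\|$, and note that $\alpha\le C$.

**Step 1: estimation error.** By Markov's inequality, some pair is unvisited with probability $O(n^{-2})$. For this proof, give each unvisited pair its true reward and transition row in (1). By (3), this changes $G_n$ by $O(\alpha n^{-2})$, which the error terms below absorb.

Let $e(x)$ be the error of $(\hat r(x),\hat P(\cdot|x))$. Then $M(x)=N(x)e(x)$ is a sum of at most $n/\rho$ bounded martingale differences, so its $L^4$ norm is $O(\sqrt n)$. We have
$$e(x)=\frac{M(x)}{n\eta(x)}+e(x)\Big(1-\frac{N(x)}{n\eta(x)}\Big).$$
Since $e$ is bounded, this identity shows that $e$ is $O(n^{-1/2})$ in $L^4$. By Hölder's inequality, the last term is then $O(1/n)$ in $L^2$.

Put $\xi=\hat r-r+\gamma(\hat P-P)V^b$ and $\zeta=\|\xi\|+\|\hat P-P\|$. The martingales of different pairs are uncorrelated, and the one associated with $\xi(x)$ has variance $v(x)\mathbb EN(x)$. With $\Sigma=\operatorname{diag}(v/\eta)$, it follows that
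$$\|\zeta\|_{L^4}=O(n^{-1/2}),\qquad\mathbb E\xi=O(1/n),\qquad\mathbb E\xi\xi^\top=\Sigma/n+O(n^{-3/2}).\tag{7}$$

**Step 2: rescaling.** Let $y\in\mathbb R^{\mathcal X}$, and let $P'$ be a kernel supported within the support of $P$. Solve
$$q=y+\gamma P'W,\qquad W(s)=\phi_s\log\sum_ab(a|s)e^{q(s,a)/\phi_s},\tag{8}$$
and let $\pi[y,P'](a|s)\propto b(a|s)e^{q(s,a)/\phi_s}$. Subtracting $V^b$ in (1), as in reward shaping (Ng et al., 1999), and dividing by $\beta$ gives
$$\hat\pi=\pi\big[(A+\xi)/\beta,\hat P\big].$$
Also $\pi[0,P']=b$ for every $P'$.

The Jacobian of (8) in $q$ is the identity minus $\gamma$ times a state-action transition matrix. Its inverse has operator norm at most $1/(1-\gamma)$, or at most $|\mathcal S|$ in the acyclic case. By implicit differentiation, the derivatives of $W$ and $\pi[y,P']$ up to order four are bounded by $C$ on $\|y\|\le1$. The same resolvent bound controls the derivatives of occupancies in the policy and the kernel. In particular,
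$$\|\hat\pi-b\|\le C\min\{1,(\alpha+\zeta)/\beta\}.\tag{9}$$

**Step 3: large advantages.** Let $\hat d^\pi$ be the occupancy under $\hat P$, and put $\hat g(\pi)=\langle\hat d^\pi-\hat d^b,A+\xi\rangle$. Since $\langle b_s,A_s\rangle=0$,
$$\langle d^\pi,A\rangle-\hat g(\pi)=\sum_s(d^\pi-\hat d^\pi)(s)\langle\pi_s-b_s,A_s\rangle-\langle\hat d^\pi-\hat d^b,\xi\rangle=O(\zeta\|\pi-b\|).\tag{10}$$
The policy $\hat\pi$ maximizes $\hat g$ minus a nonnegative penalty that vanishes at $b$. Thus $\hat g(\hat\pi)\ge0$, and $G_n\ge-C/\sqrt n$. This proves (a) for $\omega\le1$, so assume $\omega\ge1$.

Suppose $\alpha\ge n^{-1/2}$. Put $\lambda=\min\{1,\alpha/\beta\}$ and $\pi'=b\,(1+t\lambda A/\alpha)$, where $t>0$ is a constant small enough that $d^{\pi'}(s)\ge\rho/2$ for all $s$. By (3), $\langle d^{\pi'},A\rangle\ge ct\lambda\alpha$. Since $\mathrm{KL}\le\chi^2$, the penalty of $\pi'$ is at most $C\beta t^2\lambda^2\le Ct^2\lambda\alpha$. Fix $t$ so small that this is at most $ct\lambda\alpha/2$. Comparing $\hat\pi$ with $\pi'$ and using (9) and (10) gives
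$$\langle d^{\hat\pi},A\rangle\ge c\lambda\alpha-C\lambda\zeta-C\zeta^2/\beta.$$
Because $\lambda\ge1/\omega$, we have $1/(n\beta)\le\lambda/\sqrt n$. Hence $G_n\ge\lambda(c\alpha-C/\sqrt n)$. So $G_n\ge0$ whenever $\alpha\ge C_1/\sqrt n$, for a constant $C_1$.

**Step 4: small advantages.** Let $F(y)=W(s_0)$ in (8) with $P'=P$, and let $\pi=\pi[y,P]$. Differentiating in a direction $h$ gives
$$\dot q=h+\gamma P\dot W,\qquad\dot W(s)=\langle\pi_s,\dot q_s\rangle,$$
$$\ddot q=\gamma P\ddot W,\qquad\ddot W(s)=\langle\pi_s,\ddot q_s\rangle+\operatorname{Var}_{\pi_s}(\dot q_s)/\phi_s.$$
Therefore $\dot q=Q_h^\pi$, $\nabla F(y)=d^\pi$, and
$$\nabla^2F(y)[h,h]=\sum_s\frac{d^\pi(s)}{\phi_s}\operatorname{Var}_{\pi_s}\big(Q_h^\pi(s,\cdot)\big).$$
In particular, $\operatorname{tr}(\Sigma\nabla^2F(y))=\Psi(\pi[y,P])$.

At $y=0$ and in the direction $A$, we have $Q_A^b=A$ and $\dot\pi(a|s)=b(a|s)A(s,a)/\phi_s$. Thus
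$$\nabla^2F(0)[A,A]=\sum_s\frac{d^b(s)}{\phi_s}\operatorname{Var}_{b_s}(A_s),\qquad\sum_x\Sigma_{xx}\nabla^3F(0)[A,1_x,1_x]=\sum_s\frac{\operatorname{Cov}_{b_s}(A_s,\psi_s)}{\phi_s}.$$

The difference of true occupancies $d^{\pi[y,P']}-d^{\pi[y,P]}$ vanishes if $y=0$ or $P'=P$. Taylor's theorem therefore gives
$$d^{\pi[y,P']}=d^b+\nabla^2F(0)[y,\cdot]+\tfrac12\nabla^3F(0)[y,y,\cdot]+O\big(\|y\|\,\|P'-P\|+\|y\|^3\big)$$
for $\|y\|\le1$. The estimate also holds for $\|y\|>1$, because occupancies are bounded.

Suppose $\alpha=O(n^{-1/2})$. Substitute $y=(A+\xi)/\beta$ and $P'=\hat P$, take the inner product with $A$, and use (3) and (7). This gives
$$G_n=\frac1\beta\sum_s\frac{d^b(s)}{\phi_s}\operatorname{Var}_{b_s}(A_s)+\frac1{2n\beta^2}\sum_s\frac{\operatorname{Cov}_{b_s}(A_s,\psi_s)}{\phi_s}+O\Big(\frac{\alpha^3}{\beta^2}+\frac{\alpha(\beta+\omega^{-1})}{n\beta^2}\Big).\tag{11}$$
For $\alpha\le C_1/\sqrt n$, it follows that $G_n\ge c\alpha^2/\beta-C\alpha/(n\beta^2)$. Together with Step 3, this proves (b), and minimizing over $\alpha$ proves (a). Substituting $A=h/(n\beta)$ in (11) and completing the square proves (c).

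The summand $\beta$ in the error comes only from $\mathbb E\xi$ and $\|y\|\|\hat P-P\|$. With deterministic transitions and independent episodes, $\hat P=P$ and the counts are independent of the reward noise. Both contributions then vanish. □

*Proof of Corollary 2.1.* By Theorem 2.1(b), a negative gain requires $\|A\|\le C/(n\beta)\to0$. Along any such sequence of rewards, $V^b$ is bounded and its limit points lie in $\mathcal V$. Part (c) and the continuity of $\Lambda_V$ give the upper bound.

Conversely, let $V$ satisfy the inequalities defining $\mathcal V$ strictly. Compute $\psi$ from $V$, center each $\psi_s$ under $b_s$, and put
$$h_s=-\frac{\psi_s}{4d^b(s)},\qquad r=V-\gamma PV+\frac h{n\beta}.$$
For large $n$, this reward lies in $[0,1]$. It has $V^b=V$ and $A=h/(n\beta)$, so $n^2\beta^3G_n\to-\Lambda_V$. Such $V$ are dense in the compact convex set $\mathcal V$, because the constant $1/(2(1-\gamma))$ is one of them. □

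### B.2 Proofs of Section 3

Let $\hat\theta_a$ be the empirical mean, with $\hat\theta_a=0$ if $N_a=0$. Put
$$\sigma_a(p,y)=\frac{p_ae^{y_a}}{\sum_jp_je^{y_j}},\qquad\bar\pi(\theta)=\mathbb E_\theta\,\sigma(p,\hat\theta/\tau),\qquad\omega=\tau\sqrt n.$$
Then $G_n=\langle\bar\pi(\theta)-p,\theta\rangle$. Write $\partial_j=\partial/\partial y_j$, and note that the $y$-derivatives of $\sigma$ of each order are bounded. Call a count vector *good* if every entry is at least $\rho n/2$. For $n$ or $n-1$ draws, the counts fail to be good with probability at most $Ce^{-cn}$. Theorem 2.1 applies with $\phi=1$ and $\beta=\tau$.

The first lemma computes the drift when all actions are equally good.

**Lemma B.1** (Drift). *Let $z\in[0,1]$, $v=z(1-z)$, $w=p-u$, and $J=\bar\pi(z\mathbf1)-p$. For $0<\tau\le1$, we have $\|J\|\le C\|w\|(1+1/\omega)$. If also $\omega\ge1$, then*
$$J_a=\frac{v(1-kp_a)}{2\omega^2}+O(\|w\|\omega^{-3}).$$

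*Proof.* By symmetry, $J=0$ at $u$. We estimate its derivative in the direction $w$ at any point of the segment from $u$ to $p$, denoted again by $p$, and then integrate.

Put $y=(\hat\theta-z\mathbf1)/\tau$ and $f(N)=\mathbb E[\sigma_a(p,y)\mid N]$. Let $\partial_w$ be the directional derivative in $p$, let $N'\sim\mathrm{Mult}(n-1,p)$, and let $e_j$ be the $j$th unit vector. Differentiating the multinomial probabilities and using $\sum_jw_j=0$ gives
$$\partial_wJ_a=\underbrace{\mathbb E[\partial_w\sigma_a(p,y)-w_a]}_{T_1}+\underbrace{n\sum_jw_j\,\mathbb E[f(N'+e_j)-f(N')]}_{T_2}.$$
Counts that are not good contribute $O(\|w\|ne^{-cn})$. This is negligible for both claims, since $\omega\le\sqrt n$.

The identity $\partial_w\sigma_a=\sum_j(w_j/p_j)\partial_j\sigma_a$ gives $T_1=O(\|w\|)$. For $T_2$, fix the other estimates and view $\sigma_a$ as a function $g$ of $\hat\theta_j$. It is a shifted logistic function of $\pm\hat\theta_j/\tau$, multiplied by a number in $[0,1]$. Hence $\int|g''|\le1/(2\tau)$, and (6) gives $T_2=O(\|w\|/\omega)$. This proves the first claim.

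Now let $\omega\ge1$. Given good counts, the $y_j$ are independent and centered. They have variance $v/(N_j\tau^2)$ and third absolute moment $O(\omega^{-3})$. Replacing a good count by $np_j$ causes an expected relative error $O(n^{-1/2})=O(1/\omega)$. The integrand of $T_1$ vanishes at $y=0$, so Taylor's theorem gives
$$T_1=\frac v{2\omega^2}\sum_j\frac{\partial_w\partial_j^2\sigma_a(p,0)}{p_j}+O(\|w\|\omega^{-3}).$$
In (5), the divided difference equals $\partial_j^2\sigma_a(p,\tilde y)/(2\tau^2)$ at a point with $\mathbb E\|\tilde y\|=O(1/\omega)$. Therefore
$$T_2=-\frac v{2\omega^2}\sum_j\frac{w_j}{p_j^2}\,\partial_j^2\sigma_a(p,0)+O(\|w\|\omega^{-3}).$$
The two main terms add up to $v/(2\omega^2)$ times the directional derivative of
$$\sum_j\frac{\partial_j^2\sigma_a(p,0)}{p_j}=\sum_j\frac{p_a(1_{a=j}-p_j)(1-2p_j)}{p_j}=1-kp_a.$$
This expression vanishes at $u$, so integration gives the second claim. □

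When $\omega$ is small, the softmax cannot be linearized. The next lemma uses a differential inequality of the kind found in sharp-threshold arguments.

**Lemma B.2** (Response). *Fix $\omega_0$, and let $0<\omega\le\omega_0$ and $n\ge n_0$. Let $I$ be a nonempty proper set of actions. For $t\ge0$, let $\theta^t\in[0,1]^k$ equal $z+t$ on $I$ and $z-t$ elsewhere. Then, with $c$ depending also on $\omega_0$,*
$$\bar\pi(\theta^t)(I)-\bar\pi(\theta^0)(I)\ge c\min\{1,t\sqrt n\}.$$

*Proof.* Condition on the counts, and put $f=\hat\pi(I)$ and $\bar f(t)=\mathbb E_{\theta^t}f$. The function $f$ increases in $\hat\theta_a$ for $a\in I$ and decreases in the other estimates. Thus every action contributes nonnegatively to $\bar f'$. Good counts have probability at least $1/2$ for $n\ge n_0$, so it suffices to treat them. We bound $\bar f'$ in two ways.

First, for $a\in I$, we have $\partial_af=\hat\pi_a(1-f)$. The logarithmic derivative of this expression in $y_a$ is $1-2\hat\pi_a\in[-1,1]$. Over an interval of length $l=1/(N_a\tau)$ in $y_a$, the increase of $f$ is therefore at least $1-e^{-l}$ times $\hat\pi_a(1-f)$ at either endpoint. Since $N_a(1-e^{-l})\ge\frac12\min\{N_a,1/\tau\}\ge c\sqrt n$, the first form of (4) gives
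$$\bar f'\ge c\sqrt n\sum_{a\in I}\mathbb E[\hat\pi_a(1-f)]=c\sqrt n\,\mathbb E[f(1-f)].\tag{12}$$

Second, let $Z$ be binomial with $m$ trials and variance $mv>0$. For a nonconstant threshold $g=1\{Z>i\}$,
$$\frac{\operatorname{Cov}(g,Z)}{\operatorname{Var}g}=\mathbb E[Z\mid Z>i]-\mathbb E[Z\mid Z\le i]\ge\mathbb E|Z-i|\ge\tfrac12\mathbb E|Z-\mathbb EZ|\ge cv\sqrt m.$$
The last step follows from Hölder's inequality and $\mathbb E(Z-\mathbb EZ)^4\le mv+3m^2v^2$. Every nondecreasing $g$ with values in $[0,1]$ is an average of thresholds and constants. Covariance is linear and variance is convex, so $\operatorname{Cov}(g,Z)\ge cv\sqrt m\operatorname{Var}g$ for all such $g$. Apply this to each action, using $f$ on $I$ and $1-f$ elsewhere. The second form of (4) and the Efron–Stein inequality give
$$\bar f'\ge c\sqrt n\operatorname{Var}f.\tag{13}$$

Adding (12) and (13) yields $\bar f'\ge c\sqrt n\,\bar f(1-\bar f)$. Thus the log-odds of $\bar f$ grow by at least $ct\sqrt n$, and it remains to show that $c\le\bar f(0)\le1-c$.

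Under $\theta^0$, each action is an empirical maximizer with probability at least $c$. Indeed, if $nz(1-z)$ exceeds a large constant $C_2$, the Berry–Esseen theorem shows that each estimate falls on either side of $z$ with probability at least $1/4$, and the estimates are independent. Otherwise, all $n$ outcomes coincide with probability at least $\max\{z,1-z\}^n\ge4^{-2C_2}$. An empirical maximizer $a$ has $\hat\pi_a\ge p_a\ge\rho$. Applying this to one action in $I$ and one outside $I$ completes the proof. □

*Proof of Theorem 3.1.* Throughout, $\chi^2(u\|p)$ is comparable to $\|p-u\|^2$.

**Part (c).** Write $\theta=z\mathbf1+A$ with $z=\langle p,\theta\rangle$. By Theorem 2.1(b), only $\|A\|\le C/(n\tau)\le C/\sqrt n$ needs consideration. On the segment from $z\mathbf1$ to $\theta$, (4) and the mean value theorem give
$$\frac{\partial\bar\pi_a}{\partial\theta_j}=\frac1\tau\big(p_a(1_{a=j}-p_j)+O(1/\omega)\big).$$
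Consequently,
$$G_n=\frac{1+O(1/\omega)}\tau\sum_ap_aA_a^2+\langle A,J\rangle.$$
For $\omega\ge\omega_0$ with $\omega_0$ large, the Cauchy–Schwarz inequality gives
$$-G_n\le(1+O(1/\omega))\,\frac\tau4\sum_a\frac{J_a^2}{p_a}.$$
The choice $A_a=-\tau J_a/(2p_a)$ attains this bound up to the same relative error. It is centered under $p$, and it is feasible at $z=1/2$. By Lemma B.1 and the identity $\sum_a(1-kp_a)^2/p_a=k^2\chi^2(u\|p)$,
$$\frac\tau4\sum_a\frac{J_a^2}{p_a}=\frac{k^2\chi^2(u\|p)}{16\,n^2\tau^3}\big(v^2+O(1/\omega)\big).$$
The maximum of $v^2$ is $1/16$, attained at $z=1/2$. This proves (c), and also (b) for $\omega\ge\omega_0$.

**Parts (a) and (b).** Order the actions so that $\theta_1\ge\dots\ge\theta_k$. Put $I_j=\{1,\dots,j\}$, $t_j=(\theta_j-\theta_{j+1})/2$, and $z_j=(\theta_j+\theta_{j+1})/2$. Summation by parts gives
$$G_n=\sum_{j<k}2t_j\big(\bar\pi(\theta)(I_j)-p(I_j)\big).$$
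By monotonicity, $\bar\pi(\theta)(I_j)$ is at least its value at the vector that equals $z_j+t_j$ on $I_j$ and $z_j-t_j$ elsewhere. That value is in turn at least $\bar\pi(z_j\mathbf1)(I_j)$.

For $p=u$, the last quantity equals $p(I_j)$ by symmetry, so $G_n\ge0$. The case $\tau=0$ follows by taking a limit, and constant $\theta$ gives $G_n=0$. This proves (a).

For general $p$ and $\omega\le\omega_0$, put $\bar J=\sup_z\|J\|_1$. With $c_0$ the constant of Lemma B.2,
$$G_n\ge\sum_{j<k}2t_j\big(c_0\min\{1,t_j\sqrt n\}-\bar J\big).$$
If $\bar J\le c_0$, each summand is at least $-\bar J^2/(2c_0\sqrt n)$. If $\bar J>c_0$, we use $G_n\ge-C/\sqrt n$ from Theorem 2.1(a). In both cases, Lemma B.1 gives
$$-G_n\le\frac{C\bar J^2}{\sqrt n}\le\frac{C\|p-u\|^2}{\omega^3\sqrt n}=\frac{C\|p-u\|^2}{n^2\tau^3}.$$
This proves (b).

**Part (d).** By compactness, it suffices to treat sequences with $\tau\sqrt n\to\omega\in[0,\omega_1]$. Take $\theta=\frac12\mathbf1+h/\sqrt n$. Then $\sqrt n(\hat\theta-\frac12\mathbf1)$ converges in law to $h+Y$, with independent $Y_a\sim\mathcal N(0,1/(4p_a))$. Hence
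$$\sqrt n\,G_n\to\langle h,q(h)-p\rangle.$$
Here $q(h)=\mathbb E\sigma(p,(h+Y)/\omega)$ if $\omega>0$, and $q(h)$ is the law of the maximizer of $h+Y$ if $\omega=0$. The map $q$ is continuous. If $q(0)\ne p$, a small positive multiple $h$ of $p-q(0)$ makes the limit negative. It remains to prove $q(0)\ne p$.

Choose actions with $p_a<p_j$. Let $y=Y/\omega$, or $y=Y$ if $\omega=0$, and put $T=(y_a-y_j)/2$. Since $y_a$ has the larger variance, $(y_a+y_j)/2=\lambda T+U$ with $\lambda>0$ and $U$ independent of $T$. For $\omega>0$,
$$\frac{\sigma_a}{p_a}-\frac{\sigma_j}{p_j}=\frac{2\sinh T}{p_ae^T+p_je^{-T}+e^{-\lambda T-U}\sum_{i\ne a,j}p_ie^{y_i}}.$$
For $T>0$, the denominator is strictly smaller at $T$ than at $-T$. Since $T$ is symmetric and independent of the other variables, $q_a(0)/p_a>q_j(0)/p_j$.

For $\omega=0$, action $a$ wins when $T>0$ and $U+(1+\lambda)|T|$ exceeds the remaining coordinates. Action $j$ wins when $T<0$ and $U+(1-\lambda)|T|$ exceeds them. Thus $q_a(0)\ge q_j(0)$, and again $q(0)\ne p$. □

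*Proof of Corollary 3.1.* Let $\tau_0=(k^2\chi^2(u\|p)/(256n^2\delta))^{1/3}$, so that $\tau_0\to0$ and $\tau_0\sqrt n\to\infty$. Fix $\epsilon\in(0,1)$. By Theorem 3.1(c), the weight $(1+\epsilon)\tau_0$ eventually meets the tolerance.

Choose $\omega_1\ge\omega_0$ so that the relative error in (c) is at most $\epsilon$ for $\omega\ge\omega_1$. Weights between $\omega_1/\sqrt n$ and $(1-\epsilon)\tau_0$ then have harm at least $(1-\epsilon)^{-2}\delta>\delta$. By (d), smaller weights have harm at least of order $n^{-1/2}$, which eventually exceeds $\delta$. □

*Proof of Theorem 3.2.* Sufficiency follows from Theorem 3.1(a) and (b). Conversely, suppose the limit superior is at most $L<\infty$, and fix $p\ne u$. Part (d) excludes $\Phi(p)=0$. Part (c) then gives $k^2\chi^2(u\|p)\le256L\beta^3\Phi(p)^3$, which is the required domination.

For the entropy gate, $\mathrm{KL}(p\|u)\le k\|p-u\|_2^2\le k\chi^2(u\|p)$. Choose $\omega_1\ge\omega_0$ so that the relative error in (c) is at most $1/2$. For large $n$, continuity gives $p\in\Delta_\rho$ with $\tau=\beta\Phi_H(p)=\omega_1/\sqrt n$. Then
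$$\operatorname{harm}_n(p,\tau)\ge\frac{c\,\Phi_H(p)}{n^2\tau^3}=\frac c{\omega_1^2\,\beta n}.\qquad\square$$

### B.3 Proofs of Section 4

*Proof of Theorem 4.1.* The mean of a leaf is $V^b(s_0)$ plus the sum of $A$ along its path. By Theorem 2.1(b), only $\|A\|\le C/(n\beta)\to0$ matters. All leaf variances are then $v+o(1)$ for a common $v\le1/4$, and the other pairs have variance zero. Since $\psi$ is linear in the variances, it suffices to compute it with all leaf variances equal to $v$.

Let $\pi(\ell|s,a)$ be the probability of ending at leaf $\ell$ after playing $(s,a)$. For given $s$ and $\ell$, it is nonzero for at most one action. Hence
$$\Psi(\pi)=v\sum_{s,a}\frac{d^\pi(s)}{\phi_s}\,\pi(a|s)\big(1-\pi(a|s)\big)\sum_\ell\frac{\pi(\ell|s,a)^2}{d^b(\ell)}.$$
The last sum equals $\big[1+\chi^2\big(\pi(\cdot|s,a)\,\|\,b(\cdot|s,a)\big)\big]/d^b(s,a)$. The divergence and its gradient vanish at $\pi=b$. To first order, therefore,
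$$\Psi(\pi)=v\sum_s\frac{d^\pi(s)}{\phi_s\,d^b(s)}\sum_a\frac{\pi(a|s)(1-\pi(a|s))}{b(a|s)}.$$
At $\pi=b$, the inner sum is $k_s-1$. The derivative of $d^\pi(s')$ in $\pi(a|s)$ is $d^b(s')/b(a|s)$ if $s'$ lies below $(s,a)$, and zero otherwise. Thus
$$\psi(s,a)=v\Big(\frac{\mu(s,a)}{b(a|s)}-\frac2{\phi_s}\Big).$$
Theorem 2.1(c), without the error term $\beta$, gives the upper bound.

For the lower bound, take $v=1/4$, center each $\psi_s$ under $b_s$, and put $A_s=-\psi_s/(4n\beta\,d^b(s))$. Let each leaf mean be $1/2$ plus the sum of $A$ along its path. For large $n$, this is a valid environment with advantage $A$, and it attains the limit.

Finally, let all $\phi_s=1$. Backward induction in (1) gives $e^{\hat V(s)/\beta}=\sum_\ell b(\ell|s)e^{\hat\theta_\ell/\beta}$. This is consistent with $\hat Q=0$ at an unvisited pair, because every leaf below such a pair has estimate zero. The action probabilities along a path then telescope, so $\hat\pi$ reaches $\ell$ with probability proportional to $d^b(\ell)e^{\hat\theta_\ell/\beta}$. This is the one-decision policy. □

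*Proof of Proposition 4.1.* In (a), the behavioral leaf distribution is uniform, so the ungated claim follows from Theorems 4.1 and 3.1(a). In (b), the ungated claim is Theorem 2.1(a).

For the gated claims, number the leaf at $s_0$ first and take $\theta=(\frac12+h/\sqrt n,\frac12,\frac12)$. Every gate vanishes at $s_1$, so the estimated action gap at $s_0$ is $D=\hat\theta_1-\max\{\hat\theta_2,\hat\theta_3\}$. We have $\mathbb ED^2=O(1/n)$, and $\sqrt nD$ converges in law to $h+Y_1-\max\{Y_2,Y_3\}$, with independent $Y_\ell\sim\mathcal N(0,1/(4d^b(\ell)))$. Moreover,
$$G_n=\frac h{\sqrt n}\big(\mathbb E\hat\pi(1|s_0)-b(1|s_0)\big).$$

In (a), $\hat\pi(1|s_0)=\frac13+\frac{2D}{9\tau}+O(D^2/\tau^2)$. With $\kappa=\mathbb E\max\{Y_2,Y_3\}>0$, uniform integrability gives $nG_n\to2h(h-\kappa)/(9\tau)$. The choice $h=\kappa/2$ yields the limit $-\kappa^2/(18\tau)$.

In (b), the gate also vanishes at $s_0$, so
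$$\sqrt n\,G_n\to h\Big(\mathbb P\big(h+Y_1>\max\{Y_2,Y_3\}\big)-\tfrac12\Big).$$
At $h=0$, the probability is strictly below $\mathbb P(Y_1>Y_2)=1/2$. The limit is therefore negative for small $h>0$. □
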